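# Necessary and Sufficient Conditions for Lower Convergence of Minimal Sets under Star-Shaped Perturbations

Claude

*Autonomous unpublished manuscript*

Let closed star-shaped sets $A_n$ with centres $b_n$ converge in the sense of Mosco to a nonempty set $A$ in a normed space ordered by a pointed closed convex cone $K$. Suppose that $K$ has a weakly compact base, $\{b_n\}$ is relatively weakly compact, and $A$ contains no half-line with direction in $-K\setminus\{0\}$. We prove, without any domination assumption, that every minimal point of $A$ is a limit of minimal points of $A_n$. Conversely, if $K$ is not contained in a line and one of the three conditions fails, there are closed star-shaped sets with the same centres and the same limit whose minimal sets have empty lower limit.

## 1. Introduction

A basic stability question in vector optimization is whether the minimal points of a set $A$ can be approximated by minimal points of sets $A_n$ converging to $A$. Attouch and Riahi [1] studied it for closed sets, using compactness conditions and a uniform bound on the sets in terms of a linear functional. Luc et al. [2] combined the domination property with compactness conditions. Bednarczuk [3] obtained lower semicontinuity by means of strictly minimal points. Miglierina and Molho [4] showed how convexity yields lower convergence, in particular when the ordering cone has a weakly compact base. In finite dimensions, Lucchetti and Miglierina [5] treated closed convex sets, and Miglierina and Molho [6] treated sets with connected sections. Recently, Han [7] studied the stability of weakly minimal points of cone sequentially compact sets.

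The work closest to ours is that of Hu [8]. Suppose that the cone has a weakly compact base, that the sets $A_n$ are closed and star-shaped and have the generalized domination property, and that $A$ is their weak upper limit. Theorem 10 of [8] states that
$$\operatorname{Li}(\ker A_n)\cap\operatorname{Min}A\subset\operatorname{Li}(\operatorname{Min}A_n).\tag{1}$$
However, the kernel of a nonconvex set is often a single point, and that point need not be minimal. So (1) may say nothing even when $\operatorname{Min}A$ is large.

In this paper we determine when the whole minimal set is stable. Under the three conditions listed in the abstract, Theorem 9 replaces $\operatorname{Li}(\ker A_n)$ in (1) by $\operatorname{Li}A_n$ and derives the domination property for large $n$ instead of assuming it. In Banach spaces the approximating points can be taken super efficient. The theorem applies whenever (1) is nonvacuous, and also in cases where it is vacuous.

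Theorem 13 is the converse for cones not contained in a line. Over the class of all closed star-shaped perturbations with given centres, either the three conditions hold and every minimal point is stable, or no minimal point is stable. For separable closed convex sets in weakly sequentially complete Banach spaces, the weakly compact base is necessary even for convex perturbations (Theorem 18), although this is false in $c_0$. Finally, Theorem 20 extends the Attouch-Wets theorem of [8] to strictly minimal points outside the limit of the kernels, keeping its domination assumption.

## 2. Preliminaries and Notations

Throughout, $X$ is a real normed space, $\mathscr B_\rho=\{x:\|x\|\le\rho\}$, and $d(x,C)=\inf_{c\in C}\|x-c\|$, with $d(x,\emptyset)=+\infty$. The letter $\tau$ denotes one of the following topologies:

- the weak topology, which is the case considered in [4, 8];
- the norm topology;
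- the weak\* topology, when $X$ is the dual of a separable Banach space.

Topological terms without the prefix $\tau$ refer to the norm.

In each case, $\tau$-convergent sequences are bounded and closed balls are $\tau$-closed. A set is relatively $\tau$-compact if and only if each of its sequences has a $\tau$-convergent subsequence. Every point in the $\tau$-closure of such a set is the $\tau$-limit of a sequence in the set. For the weak topology the last two facts are the Eberlein-Šmulian theorem [9, Section 2.8]. For the weak\* topology they follow from the compactness and metrizability of balls.

We fix a pointed, $\tau$-closed, convex cone $K\ne\{0\}$, whose interior may be empty. A base of $K$ is a convex set $G$ with $0\notin\operatorname{cl}G$ and $K=\mathbb R_+G$.

**Definition 1.** For a set $C$ and a pointed convex cone $P$, put
$$\operatorname{Min}(C,P)=\{a\in C:C\cap(a-P)=\{a\}\},\qquad\operatorname{Min}C=\operatorname{Min}(C,K).$$
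A point $a\in C$ is *strictly minimal* [3] if for each $\epsilon>0$ some $\delta>0$ satisfies $(C-a)\cap(\mathscr B_\delta-K)\subset\mathscr B_\epsilon$. It is *super efficient* [10] if some $L>0$ satisfies $\|x-a\|\le L\,d(x-a,-K)$ for all $x\in C$. The sets of these points are denoted by $\operatorname{StMin}C$ and $\operatorname{SE}C$. One has $\operatorname{SE}C\subset\operatorname{StMin}C\subset\operatorname{Min}C$.

**Definition 2.** A set $C$ has the *domination property* (DP) if $C\subset\operatorname{Min}C+K$. It has the *generalized domination property* (GDP) if $C\subset\operatorname{cl}(\operatorname{Min}C)+K$.

**Definition 3.** The set $\tau\text{-}\operatorname{Li}A_n$ consists of the $\tau$-limits of sequences with $x_n\in A_n$ for all large $n$. The set $\tau\text{-}\operatorname{Ls}A_n$ consists of the $\tau$-limits of sequences $x_j\in A_{n_j}$, where $n_1<n_2<\cdots$. For the norm topology we omit the prefix. In particular, $\operatorname{Li}A_n=\{x:d(x,A_n)\to0\}$ is closed. We write $A_n\to A$ if
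$$\tau\text{-}\operatorname{Ls}A_n\subset A\subset\operatorname{Li}A_n.$$
This is Mosco convergence for the weak topology and Kuratowski-Painlevé convergence for the norm topology. We also put $e_\rho(C,A)=\sup\{d(x,A):x\in C\cap\mathscr B_\rho\}$, with $\sup\emptyset=0$.

**Definition 4.** The *kernel* of $C$ is $\ker C=\{b\in C:[b,x]\subset C\text{ for all }x\in C\}$. Its elements are the *centres* of $C$, and $C$ is *star-shaped* if it has a centre. A *descent ray* issuing from $x$ is a set $x-\mathbb R_+k$ with $k\in K\setminus\{0\}$.

The next three lemmas are known tools. We prove them in the forms that we need.

**Lemma 5.** *The cone $K$ has a $\tau$-compact base if and only if every sequence of unit vectors of $K$ has a subsequence that $\tau$-converges to a nonzero vector. In this case $K$ is complete.*

*Proof.* A $\tau$-compact base $G$ is bounded and has positive distance from $0$. If unit vectors are written as $\lambda_ng_n$ with $g_n\in G$, then the $\lambda_n$ lie in a compact subinterval of $(0,\infty)$. The required subsequence therefore exists.

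Conversely, the sequential condition implies that the $\tau$-closure $W$ of the set of unit vectors of $K$ is a $\tau$-compact subset of $K\setminus\{0\}$. For $w\in W$, separating $-w$ from $K$ gives a $\tau$-continuous linear functional that is nonnegative on $K$ and positive at $w$. By compactness, a finite sum $f$ of these functionals satisfies $f\ge c>0$ on $W$. Then $K\cap\{f=1\}$ is a $\tau$-closed base contained in the $\tau$-compact set $[0,1/c]\,W$.

Finally, under these conditions a Cauchy sequence $\{k_i\}\subset K$ has a subsequence that $\tau$-converges to some $k\in K$. Since balls are $\tau$-closed, $\|k_i-k\|\le\sup_{j\ge i}\|k_i-k_j\|\to0$. □

**Lemma 6** (Bishop-Phelps principle; see [1]). *Let $P$ be a closed convex cone, and let $h\in X^*$ satisfy $\|p\|\le h(p)$ on $P$. If $C$ is closed, $c\in C$, and $C\cap(c-P)$ is bounded and complete, then $C\cap(c-P)$ meets $\operatorname{Min}(C,P)$.*

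*Proof.* Starting from $c_0=c$, put $S_j=C\cap(c_j-P)$ and choose $c_{j+1}\in S_j$ with $h(c_{j+1})\le\inf_{S_j}h+2^{-j}$. The closed sets $S_j$ decrease, and $\|c_{j+1}-x\|\le h(c_{j+1})-h(x)\le2^{-j}$ for $x\in S_{j+1}$. Hence their intersection is a single point $m$. The set $C\cap(m-P)$ lies in every $S_j$, so it equals $\{m\}$. □

**Lemma 7** (dilating cones; see [10]). *Let $G$ be a bounded base of $K$ and let $\gamma=d(0,G)$. For $0\le\epsilon<\gamma$ put $K_\epsilon=\operatorname{cl}\big(\mathbb R_+(G+\mathscr B_\epsilon)\big)$, so that $K_0=K$. Then*

(i) *some $h\in X^*$ satisfies $\|p\|\le h(p)$ on $K_\epsilon$;*

(ii) *$d(p,K)\le\epsilon\|p\|/(\gamma-\epsilon)$ on $K_\epsilon$;*

(iii) *if $\epsilon>0$, then $\operatorname{Min}(C,K_\epsilon)\subset\operatorname{SE}C$ for every set $C$.*

*Proof.* Let $M=\sup_{g\in G}\|g\|$. Separation gives $f\in X^*$ with $\|f\|=1$ and $f\ge\gamma$ on $G$. For $\lambda\ge0$ and $p\in\lambda(G+\mathscr B_\epsilon)$,
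$$\lambda(\gamma-\epsilon)\le f(p)\le\|p\|\le\lambda(M+\epsilon),\qquad d(p,K)\le\lambda\epsilon.$$
Assertions (i) and (ii) follow by continuity.

Let $m\in\operatorname{Min}(C,K_\epsilon)$ and $x\in C\setminus\{m\}$. Then $m-x\notin K_\epsilon$, so $\delta=d(m-x,K)>0$. Choose $\lambda\ge0$ and $g\in G$ with $\|m-x-\lambda g\|<2\delta$. Since $m-x\notin K_\epsilon$, we have $\lambda\epsilon<2\delta$. Thus $\|x-m\|\le2(1+M/\epsilon)\delta$, which proves (iii). □

## 3. Main Results

We first prove the sufficient conditions, then their necessity, and then turn to convex sets and to Attouch-Wets limits.

Recession directions in $-K$ are a classical obstruction to the domination property; see Luc [11]. The following proposition excludes them uniformly in $n$. It adapts the segment argument of [4, 8]. There the segment starts near the minimal point to be approximated, which is why that point has to be a limit of centres. Here segments are used only to control distant points.

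**Proposition 8.** *Let $K$ have a $\tau$-compact base, let $\tau\text{-}\operatorname{Ls}A_n\subset A$, and let $V_n\subset A_n$. Assume that*

(i) *for each $x\in A_n$ there is $v\in V_n$ with $[v,x]\subset A_n$;*

(ii) *$\bigcup_nV_n$ is relatively $\tau$-compact;*

(iii) *$A$ contains no descent ray issuing from a point of $\tau\text{-}\operatorname{Ls}V_n$.*

*Then there exist $L>0$ and $n_0$ such that*
$$\|x\|\le L\big(1+d(x,-K)\big)\qquad\text{for all }n\ge n_0,\ x\in A_n.\tag{2}$$

*Proof.* Otherwise there are $n_1<n_2<\cdots$ and $x_j\in A_{n_j}$ with
$$r_j:=\|x_j\|>j\big(1+d(x_j,-K)\big).$$
Then $r_j\to\infty$ and $d(-x_j/r_j,K)\to0$. Hence there are unit vectors $k_j\in K$ with $x_j/r_j+k_j\to0$.

Choose $v_j\in V_{n_j}$ with $[v_j,x_j]\subset A_{n_j}$. By (ii) and Lemma 5, we may assume that $v_j\xrightarrow{\tau}v$ and $k_j\xrightarrow{\tau}k\in K\setminus\{0\}$. Fix $t\ge0$. For large $j$ the point $v_j+(t/r_j)(x_j-v_j)$ belongs to $A_{n_j}$, and these points $\tau$-converge to $v-tk$. Therefore $v-\mathbb R_+k\subset A$, contrary to (iii). □

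**Theorem 9.** *Let $K$ have a $\tau$-compact base, and let $\tau\text{-}\operatorname{Ls}A_n\subset A$. Assume that*

(i) *$A_n$ is closed and $b_n\in\ker A_n$ for all $n$;*

(ii) *$\{b_n\}$ is relatively $\tau$-compact;*

(iii) *$A$ contains no descent ray issuing from the $\tau$-limit of a subsequence of $\{b_n\}$.*

*Then $A_n$ has (DP) for all large $n$, and*
$$\begin{aligned}\operatorname{Min}A\cap\operatorname{Li}A_n&\subset\operatorname{Li}(\operatorname{Min}A_n),\\ \operatorname{Min}A\cap\tau\text{-}\operatorname{Li}A_n&\subset\tau\text{-}\operatorname{Li}(\operatorname{Min}A_n).\end{aligned}\tag{3}$$
*If $X$ is complete, both inclusions hold with $\operatorname{SE}A_n$ in place of $\operatorname{Min}A_n$.*

*Proof.* Proposition 8 with $V_n=\{b_n\}$ gives (2). Define $\gamma$ and $K_\epsilon$ as in Lemma 7, using a $\tau$-compact base, and put $\eta=\epsilon/(\gamma-\epsilon)$. Suppose that $n\ge n_0$, $z\in X$, $p\in K_\epsilon$, and $z-p\in A_n$. Since $d(z-p,-K)\le\|z\|+\eta\|p\|$, inequality (2) yields
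$$\|p\|\le\|z\|+L(1+\|z\|+\eta\|p\|).$$
If $L\eta\le1/2$, it follows that
$$\|p\|\le2L+2(L+1)\|z\|.\tag{4}$$

Take $\epsilon=0$. For $n\ge n_0$ and $z\in A_n$, the set $A_n\cap(z-K)$ is bounded by (4) and complete by Lemma 5. By Lemmas 6 and 7(i), $A_n$ has (DP).

For the inclusions, put $\epsilon_n=\gamma/(n+1)$ if $X$ is complete, and $\epsilon_n=0$ otherwise. In both cases the corresponding value of $\eta$ is at most $1/n$. Let $a\in\operatorname{Min}A$, and let $a_n\in A_n$ satisfy $a_n\xrightarrow{\tau}a$. For large $n$, the set $A_n\cap(a_n-K_{\epsilon_n})$ is bounded and complete. Lemma 6 provides
$$m_n=a_n-p_n\in\operatorname{Min}(A_n,K_{\epsilon_n}),\qquad p_n\in K_{\epsilon_n}.$$
Thus $m_n\in\operatorname{Min}A_n$. If $X$ is complete, then $m_n\in\operatorname{SE}A_n$ by Lemma 7(iii).

We claim that $\|p_n\|\to0$. The sequence $\{a_n\}$ is bounded, so $\{p_n\}$ is bounded by (4). If the claim fails, then $\|p_n\|\to\lambda>0$ along a subsequence. Along it, $d(p_n/\|p_n\|,K)\le1/n$. By Lemma 5, a further subsequence of $p_n/\|p_n\|$ $\tau$-converges to some $k\in K\setminus\{0\}$. The corresponding points $m_n$ $\tau$-converge to $a-\lambda k$. Hence $a-\lambda k\in A$, which is impossible because $a$ is minimal.

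Consequently $m_n\xrightarrow{\tau}a$, and $m_n\to a$ in norm whenever $a_n\to a$ in norm. □

**Corollary 10.** *Let $K$ have a $\tau$-compact base, let the sets $A_n$ be closed and star-shaped, and put $A=\tau\text{-}\operatorname{Ls}A_n$. If $\tau\text{-}\operatorname{Li}(\ker A_n)$ contains at least one minimal point of $A$, then all conclusions of Theorem 9 hold.*

*Proof.* Choose $b_n\in\ker A_n$ with $b_n\xrightarrow{\tau}b\in\operatorname{Min}A$. Since $b$ is minimal, no descent ray issuing from $b$ lies in $A$. □

**Remark 11.** (i) For the weak topology, Corollary 10 contains Theorems 10 and 11 of [8]. Whenever those theorems give the stability of one point, their assumption (GDP) can be deleted, and all the minimal points in (3) are stable.

(ii) Assumptions (i)–(iii) of Theorem 9, apart from closedness, were used only to obtain (2). Its conclusions therefore hold for all closed sets as in Proposition 8. These may be disconnected unions of star-shaped sets.

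(iii) The weak\* case covers the cone of positive measures on an infinite compact metric space. This cone has no weakly compact base, but the probability measures form a weak\* compact base.

To prove necessity, we attach to a set a long thin convex piece whose far end dominates a large ball. The next proposition shows that, inside that ball, the piece stays close to a family of descent rays.

**Proposition 12.** *Let $n\ge1$, let $F$ be nonempty, bounded, and convex, let $Q\subset\mathscr B_n$ be nonempty and convex, and let $k\in K$ be a unit vector. Put*
$$\sigma=n+\sup_{y\in F}\|y\|,\qquad D_n(F,Q,k)=\operatorname{conv}\big(F\cup(Q-\sigma^3k)\big).$$

(i) *Every $x\in D_n(F,Q,k)\cap\mathscr B_n$ has the form $y-\lambda k+e$, where $y\in F$, $\lambda\ge0$, and $\|e\|\le2/n$.*

(ii) *A set containing $D_n(F,Q,k)$ has no minimal point in $Q$.*

*Proof.* Write $x=(1-s)y+s(q-\sigma^3k)$ with $y\in F$, $q\in Q$, and $s\in[0,1]$. Put $\lambda=s\sigma^3$ and $e=s(q-y)$. Then $\|e\|\le s\sigma$ and $\lambda\le\|x\|+\|y\|+\|e\|\le2\sigma$. Hence $s\le2/\sigma^2$ and $\|e\|\le2/\sigma\le2/n$. This proves (i). For (ii), each $q\in Q$ is dominated by $q-\sigma^3k$. □

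**Theorem 13.** *Suppose that $K$ is not contained in a line. Let $C_n$ be closed star-shaped sets with $C_n\to A\neq\emptyset$, and fix $b_n\in\ker C_n$. Call a sequence $\{A_n\}$ admissible if each $A_n$ is closed, $b_n\in\ker A_n$, and $A_n\to A$. The following statements are equivalent:*

(i) *$K$ has a $\tau$-compact base, $\{b_n\}$ is relatively $\tau$-compact, and $A$ contains no descent ray;*

(ii) *$\emptyset\ne\operatorname{Min}A\subset\operatorname{Li}(\operatorname{Min}A_n)$ for every admissible sequence;*

(iii) *$\limsup_nd(0,\operatorname{Min}A_n)<\infty$ for every admissible sequence.*

*If $A$ is separable, they are also equivalent to*

(iv) *$\limsup_nd(0,\operatorname{Min}A_n)<\infty$ for every admissible sequence of compact sets.*

*Proof.* Assume (i). Theorem 9 gives the inclusion in (ii). Estimate (2) for the sets $C_n$ passes to the closed set $A=\operatorname{Li}C_n$. Thus $A\cap(z-K)$ is bounded for $z\in A$, and $\operatorname{Min}A\ne\emptyset$ by Lemmas 5–7. This proves (ii). The implications (ii)⇒(iii)⇒(iv) are immediate.

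Now suppose that (i) fails. We first find an infinite set $J\subset\mathbb N$ and unit vectors $k_n\in K$, $n\in J$, such that
$$\tau\text{-}\operatorname{Ls}_{n\in J}\,(b_n-\mathbb R_+k_n)\subset A.\tag{5}$$
There are three cases.

(I) *The set $\{b_n\}$ is not relatively $\tau$-compact.* Choose an infinite set $J_0$ such that $\{b_n\}_{n\in J_0}$ has no $\tau$-convergent subsequence.

If this sequence is bounded, take $J=J_0$ and let $k_n=k$ be any unit vector of $K$. If $b_n-\lambda_nk$ were $\tau$-convergent along a subsequence, the corresponding $\lambda_n$ would be bounded. A further subsequence of $b_n$ would then be $\tau$-convergent. So the left side of (5) is empty.

If the sequence is unbounded, take linearly independent unit vectors $k',k''\in K$. The distances $d(b_n,\mathbb Rk')$ and $d(b_n,\mathbb Rk'')$ cannot both be bounded on $J_0$. Indeed, if $b_n-\alpha_nk'$ and $b_n-\beta_nk''$ are bounded, so is $\alpha_nk'-\beta_nk''$. By independence $\alpha_n$ is bounded, and then so is $b_n$. Hence there are $k\in\{k',k''\}$ and an infinite $J\subset J_0$ along which $d(b_n,\mathbb Rk)\to\infty$. With $k_n=k$, the left side of (5) is again empty.

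(II) *The set $\{b_n\}$ is relatively $\tau$-compact, and $K$ has no $\tau$-compact base.* Take $J=\mathbb N$. By Lemma 5, choose unit vectors $k_n\in K$ with no subsequence $\tau$-converging to a nonzero vector.

Suppose that $b_{n_j}-\lambda_jk_{n_j}\xrightarrow{\tau}x$, where $\lambda_j\ge0$. The $\lambda_j$ are bounded, so we may assume that $\lambda_j\to\lambda$ and $b_{n_j}\xrightarrow{\tau}b$. Here $b\in A$, because $b_n\in C_n$. If $\lambda=0$, then $x=b$. If $\lambda>0$, then $k_{n_j}\xrightarrow{\tau}(b-x)/\lambda$, which again forces $x=b$. Thus (5) holds.

(III) *The set $\{b_n\}$ is relatively $\tau$-compact, and $A\supset a-\mathbb R_+k$ for some $a$ and some unit vector $k\in K$.* Take $J=\mathbb N$ and $k_n=k$. Extracting subsequences as in (II), we see that each point on the left side of (5) has the form $b-\lambda k$, where $\lambda\ge0$ and $b_{n_j}\xrightarrow{\tau}b$.

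For $y\in A$, choose $y_n\in C_n$ with $y_n\to y$. Passing to the limit in $[b_{n_j},y_{n_j}]\subset C_{n_j}$ gives $[b,y]\subset A$. Therefore
$$(1-s)b+s\Big(a-\frac\lambda sk\Big)\in A,\qquad0<s\le1.$$
Since $A$ is closed, letting $s\to0$ gives $b-\lambda k\in A$. This proves (5) in the last case.

Now define
$$A_n=\begin{cases}C_n\cup D_n(\{b_n\},\mathscr B_n,k_n),&n\in J,\\ C_n,&n\notin J.\end{cases}\tag{6}$$
The convex hull of a point and a closed ball is closed, so $A_n$ is closed. Both parts of the union have centre $b_n$, and $A\subset\operatorname{Li}C_n\subset\operatorname{Li}A_n$.

Let $x_j\in A_{n_j}$ and $x_j\xrightarrow{\tau}x$. If $x_j\in C_{n_j}$ infinitely often, then $x\in A$. Otherwise, for large $j$, the point $x_j$ lies in the added piece and in $\mathscr B_{n_j}$. Then $x\in A$ by Proposition 12(i) and (5). Hence $\{A_n\}$ is admissible. By Proposition 12(ii),
$$\operatorname{Min}A_n\cap\mathscr B_n=\emptyset\qquad(n\in J),\tag{7}$$
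so (iii) fails.

Finally, suppose that $\{z_i\}$ is a dense sequence in $A$. Choose $z_{i,n}\in C_n$ with $z_{i,n}\to z_i$ as $n\to\infty$. The compact sets $C_n'=\bigcup_{i\le n}[b_n,z_{i,n}]\subset C_n$ have centre $b_n$ and converge to $A$. In (6), replace $C_n$ by $C'_n$ and $\mathscr B_n$ by $\mathscr B_n\cap E_n$, where $E_n$ is the finite-dimensional space spanned by $C'_n$ and $k_n$. The resulting sets are compact, and the same argument shows that they form an admissible sequence. For $n\in J$ they lie in $E_n$, so (7) still holds. Thus (iv) fails. □

**Remark 14.** (i) When Theorem 13(i) fails, (7) gives $\tau\text{-}\operatorname{Li}(\operatorname{Min}A_n)=\emptyset$. One perturbation therefore destroys all minimal points at once. Since compact sets have (DP), a domination assumption cannot prevent this when $A$ is separable. The necessity concerns the class of all admissible sequences; a particular sequence may still behave well.

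(ii) Example 20 of [8] exhibits instability for one limit set and one cone. Taking $C_n=A$ in Theorem 13 shows that, for any cone without a weakly compact base, instability occurs at every weakly closed star-shaped set. This applies to the positive cone of each $\ell^p$.

(iii) The assumption that $K$ is not contained in a line was used only for unbounded $\{b_n\}$, and there it is needed. For $X=\mathbb R$, $K=\mathbb R_+$, $C_n=[0,n]$, and $b_n=n$, statement (ii) of the theorem holds and statement (i) does not.

**Corollary 15.** *Let $\tau$ be the weak topology, and let $K$ have a weakly compact base and not be contained in a line. Assumption (ii) of Theorem 9 can be replaced by the boundedness of $\{b_n\}$ if and only if $X$ is reflexive.*

*Proof.* In a reflexive space bounded sets are relatively weakly compact. In a nonreflexive space there is a bounded sequence $\{b_n\}$ with no weakly convergent subsequence. If $s_n\in[0,1]$ and $s_nb_n$ converges weakly along a subsequence, then $s_n\to0$ along it. Hence $[0,b_n]\to\{0\}$. Theorem 13 gives an admissible sequence with $0\notin\operatorname{Li}(\operatorname{Min}A_n)$. □

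In finite dimensions we obtain a criterion that does not mention centres.

**Corollary 16.** *Let $X$ be finite-dimensional, let $K$ not be contained in a line, and let $A$ be closed and star-shaped. The following statements are equivalent:*

(i) *$\emptyset\ne\operatorname{Min}A\subset\operatorname{Li}(\operatorname{Min}A_n)$ for all closed star-shaped sets $A_n\to A$;*

(ii) *$A$ contains no descent ray, and no $u\ne0$ satisfies $A+\mathbb R_+u\subset A$.*

*Proof.* Assume (ii), and let $A_n\to A$ with $b_n\in\ker A_n$. Suppose that $\|b_n\|\to\infty$ and $b_n/\|b_n\|\to u$ along a subsequence. For $y\in A$ and $t\ge0$, choose $y_n\in A_n$ with $y_n\to y$. Along this subsequence, the points $y_n+t(b_n-y_n)/\|b_n\|$ eventually lie in $A_n$ and converge to $y+tu$. Thus $A+\mathbb R_+u\subset A$, a contradiction. Hence $\{b_n\}$ is bounded. Since $K$ has a compact base, Theorem 13 gives (i).

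Assume (i). Theorem 13 with $C_n=A$ excludes descent rays. Suppose that $A+\mathbb R_+u\subset A$ with $u\ne0$. Fix $a\in A$, and let $C_n$ be the union of the segments $[y,n^3u]$ over $y\in A\cap(a+\mathscr B_n)$. These sets are compact, have centres $n^3u$, and satisfy $A\subset\operatorname{Li}C_n$.

If the points $x_n=(1-s_n)y_n+s_nn^3u$ of these segments are bounded along a subsequence, then $s_n=O(n^{-2})$ along it. Hence $d(x_n,A)\le s_n\|y_n\|\to0$. Thus $C_n\to A$ with unbounded centres, and Theorem 13 contradicts (i). □

**Example 17.** Let $X=\mathbb R^2$, $K=\mathbb R^2_+$, and
$$A=\mathbb R_+(-2,1)\ \cup\ \mathbb R_+(1,-2)\ \cup\ [(0,0),(-1,-1)].$$
Then $\ker A=\{(0,0)\}$ and
$$\operatorname{Min}A=\{(-1,-1)\}\cup\{(-2t,t):t>\tfrac12\}\cup\{(t,-2t):t>\tfrac12\}.$$
By Corollary 16, $\operatorname{Min}A\subset\operatorname{Li}(\operatorname{Min}A_n)$ for all closed star-shaped sets $A_n\to A$. For every such sequence the left side of (1) is empty, because $\operatorname{Li}(\ker A_n)\subset\ker A$. Moreover, the section $A\cap((-1,1)-K)$ is disconnected, and no nonzero linear functional that is nonnegative on $K$ is bounded below on $A$.

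The perturbations (6) are generally not convex. In a large class of spaces the condition on the cone is necessary for convex perturbations too.

**Theorem 18.** *Let $X$ be a weakly sequentially complete Banach space, let $\tau$ be the weak topology, and let $A$ be separable, closed, and convex, with $\operatorname{Min}A\ne\emptyset$. The following statements are equivalent:*

(i) *$K$ has a weakly compact base;*

(ii) *$\operatorname{Min}A\subset\operatorname{Li}(\operatorname{Min}A_n)$ for all nonempty closed convex sets $A_n\to A$;*

(iii) *$\limsup_nd(0,\operatorname{Min}A_n)<\infty$ for all nonempty compact convex sets $A_n\to A$.*

*Proof.* A convex set is its own kernel, so Corollary 10 gives (i)⇒(ii). Clearly (ii)⇒(iii).

Suppose that (i) fails. Choose unit vectors $k_m\in K$ with no subsequence converging weakly to a nonzero vector. By Rosenthal's theorem [12], every bounded sequence has a subsequence that is weakly Cauchy or equivalent to the unit vector basis of $\ell^1$. By weak sequential completeness, we may assume that $\{k_m\}$ is weakly null or equivalent to that basis.

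Let $\{z_i\}$ be dense in $A$, and put $F_n=\operatorname{conv}\{z_1,\dots,z_n\}$. We choose $m(1)<m(2)<\cdots$ with the following property.

(P) If $n_1<n_2<\cdots$, $y_j\in F_{n_j}$, $\lambda_j\ge0$, and $w_j=y_j-\lambda_jk_{m(n_j)}$ converges weakly, then $\lambda_jk_{m(n_j)}\to0$ weakly.

(I) *The sequence $\{k_m\}$ is weakly null.* For fixed $n$, we have $d(k_m,\operatorname{span}F_n)\ge1/3$ for all large $m$. Otherwise, along a subsequence, there would be $v_m\in\operatorname{span}F_n$ with $\|k_m-v_m\|<1/3$ and $v_m\to v$. Weak lower semicontinuity of the norm would give $\|v\|\le1/3$, whereas $\|v_m\|>2/3$.

Choose increasing $m(n)$ with $d(k_{m(n)},\operatorname{span}F_n)\ge1/3$. Then $\lambda_j\le3\|w_j\|$, so $\{\lambda_j\}$ is bounded and (P) holds.

(II) *The sequence $\{k_m\}$ is equivalent to the basis of $\ell^1$.* We use a standard construction based on two classical facts [13, Chapters 4 and 5]. First, a bounded operator from a subspace of $X$ into $L^\infty[0,1]$ extends to $X$. Second, by the Dunford-Pettis property of $L^\infty$, the inclusion $L^\infty[0,1]\to L^2[0,1]$ sends weakly convergent sequences to norm convergent ones.

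Let $r_m$ be the Rademacher functions. The assignment $k_m\mapsto r_m$ defines a bounded operator from the closed span of $\{k_m\}$ into $L^\infty$. Hence there is a bounded operator $T:X\to L^2$ with $Tk_m=r_m$ that sends weakly convergent sequences to norm convergent ones. Since $\{r_m\}$ is orthonormal, we can choose increasing $m(n)$ with $|\langle Tz_i,r_{m(n)}\rangle|\le1/n$ for $i\le n$. In the situation of (P), $\{Tw_j\}$ converges in norm, and so
$$\lambda_j=\langle Ty_j,r_{m(n_j)}\rangle-\langle Tw_j,r_{m(n_j)}\rangle\longrightarrow0.$$
Thus (P) holds in this case as well.

Put $E_n=\operatorname{span}(F_n\cup\{k_{m(n)}\})$ and $A_n=D_n(F_n,\mathscr B_n\cap E_n,k_{m(n)})$. These sets are compact and convex. They contain $F_n$, so $A\subset\operatorname{Li}A_n$. By Proposition 12(i) and (P), every weak limit of points of $A_{n_j}$ is a weak limit of points of $F_{n_j}\subset A$. It therefore belongs to $A$, and $A_n\to A$. Since $A_n\subset E_n$, Proposition 12(ii) gives $d(0,\operatorname{Min}A_n)\ge n$. Hence (iii) fails. □

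The next example shows that weak sequential completeness cannot be omitted from Theorem 18. It also shows that convex and star-shaped perturbations can behave in opposite ways.

**Example 19.** Let $X=c_0$ with the weak topology, and let
$$K=\{x:x(1)\ge x(2)\ge\cdots\ge0\},\qquad A=\{x\in K:x(1)=1\}.$$
Then $\|x\|=x(1)$ on $K$, the set $A$ is a closed base of $K$, and $\operatorname{Min}A=A$. The unit vectors $(1,\dots,1,0,0,\dots)$ have no weakly convergent subsequence, so $K$ has no weakly compact base. By Theorem 13, there are compact star-shaped sets converging to $A$ whose minimal sets have empty lower limit.

In contrast, let $A_n\to A$ be closed and convex. Fix $a\in A$, points $a_n\in A_n$ with $a_n\to a$, and $\mu>0$. We claim that
$$A_n\cap(a_n-K)\subset a_n+\mathscr B_\mu\qquad\text{for all large }n.\tag{8}$$
Otherwise convexity gives an infinite set $J$ and $g_n\in A$ with $a_n-\mu g_n\in A_n$ for $n\in J$. Since $c_0$ has separable dual, we may assume that $\{g_n\}_{n\in J}$ is weakly Cauchy.

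Using $A\subset\operatorname{Li}A_n$, choose indices $i_1<n_1<i_2<n_2<\cdots$ in $J$ and $y_j\in A_{n_j}$ with $\|y_j-g_{i_j}\|<1/j$. The points
$$\frac{a_{n_j}-\mu g_{n_j}+\mu y_j}{1+\mu}\in A_{n_j}$$
converge weakly to $a/(1+\mu)\notin A$. This contradiction proves (8). By Lemma 6, $d(a_n,\operatorname{Min}A_n)\le\mu$ for large $n$. Therefore $\operatorname{Min}A\subset\operatorname{Li}(\operatorname{Min}A_n)$.

We finish with upper limits in the sense of Attouch-Wets. Here the cone need not have a base.

**Theorem 20.** *Let $K$ be any pointed closed convex cone, and let $A\subset X$. Assume that*

(i) *each $A_n$ is closed and star-shaped and has (GDP);*

(ii) *$e_\rho(A_n,A)\to0$ for all $\rho>0$;*

(iii) *there are a bounded sequence $b_n\in\ker A_n$ and $\delta,R>0$ such that $A\cap(b_n+\mathscr B_\delta-K)\subset\mathscr B_R$ for all large $n$.*

*Then $\operatorname{StMin}A\cap\operatorname{Li}A_n\subset\operatorname{Li}(\operatorname{Min}A_n)$.*

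*Proof.* Let $a\in\operatorname{StMin}A$ and let $a_n\in A_n$ converge to $a$. By (GDP), choose $m_n\in\operatorname{cl}(\operatorname{Min}A_n)\subset A_n$ with $m_n\in a_n-K$.

Suppose that $\|m_n\|\to\infty$ along a subsequence, and fix $\rho>\max\{R,\sup_n\|b_n\|\}$. For large $n$ in this subsequence, choose $t_n\in[0,1]$ so that $y_n=b_n+t_n(m_n-b_n)\in A_n$ has norm $\rho$. Then $t_n\to0$ and
$$y_n\in b_n+t_n(a_n-b_n)-K.$$
By (ii), there are $z_n\in A$ with $z_n-y_n\to0$. Eventually $z_n\in b_n+\mathscr B_\delta-K$ and $\|z_n\|>R$, contrary to (iii).

Thus $\{m_n\}$ is bounded, and (ii) gives $w_n\in A$ with $w_n-m_n\to0$. It follows that $d(w_n-a,-K)\to0$. Strict minimality yields $w_n\to a$. Hence $d(a,\operatorname{Min}A_n)\le\|a-m_n\|\to0$. □

**Remark 21.** Suppose that centres $b_n$ converge to some $b\in\operatorname{StMin}A$. Choose $\delta>0$ with $A\cap(b+\mathscr B_{2\delta}-K)\subset b+\mathscr B_1$. Then (iii) holds with $R=\|b\|+1$. Therefore Theorem 20 contains Theorem 21 of [8]. Whenever that result is nonvacuous, its conclusion extends from $\operatorname{Li}(\ker A_n)\cap\operatorname{StMin}A$ to all of $\operatorname{Li}A_n\cap\operatorname{StMin}A$.
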